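\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{physics}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem*{claim}{Claim}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{Sharp Query Bounds for Learning Gaussian Operations and the Matchgate Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of characterising a quantum gate depends on what is known about it in advance.
Cudby and Strelchuk gave polynomial query bounds for fermionic Gaussian operations and for the Matchgate Hierarchy built on them.
We solve the Gaussian problem exactly: with $T$ queries to an $n$-qubit operation or its inverse, the least mean-square error in the phase-insensitive distance is
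$1-\prod_{j=1}^n\cos^2\frac{(2j-1)\pi}{2(T+2n)}$.
We then show that the third level of the hierarchy consists of the products of a Gaussian and a Clifford operation, and that it has the same learning cost to leading order.
For each fixed level $k\geq4$, we reach error $\epsilon$ with $\cO(n^{k-2}\log^3(n)/\epsilon)$ queries.
Neither the exponent of $n$ nor that of $1/\epsilon$ can be lowered.
\end{abstract}

\begin{IEEEkeywords}
Quantum Computing, Matchgates, Tomography, Query Complexity.
\end{IEEEkeywords}

\section{Introduction}
Reconstructing an arbitrary $n$-qubit unitary from a black box takes exponentially many queries~\cite{hkot}, so efficient tomography needs a promise about the gate.
A standard promise is membership of the Clifford Hierarchy~\cite{gc}, in which $\cC_1$ is the Pauli group and $U\in\cC_k$ when $U\cC_1U^\dag\subseteq\cC_{k-1}$.
For fixed $k$, Low~\cite{low} identified any $U\in\cC_k$ with $\cO(n^{k-1})$ queries to $U$ and $U^\dag$, by recursively learning the images of the Pauli generators.

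Cudby and Strelchuk~\cite{cs} carried this approach over to fermions.
They defined the Matchgate Hierarchy $\cM_k$, whose second level consists of the extended Gaussian operations.
In terms of the final error $\epsilon$, their two theorems state bounds of $\tilde{\cO}(n^8/\epsilon^2)$ queries for Gaussian operations and $\tilde{\cO}(n^{2k+4}/\epsilon^2)$ queries for level $k$, when $\epsilon$ is small enough.
These sets are continuous, so each round of the recursion demands more precision from the round below it.

Gaussian tomography has also been studied in diamond distance.
The query count was reduced from $\tilde{\cO}(n^5/\epsilon^2)$~\cite{odmz} to $\tilde{\cO}(n^3/\epsilon)$ by Christensen and Zhao~\cite{cz}, and to $\cO(n^2/\epsilon)$ by He, Li and Yang~\cite{hly}.
Grewal and Liang~\cite{gl} learn each fixed level of the hierarchy in diamond distance and polynomial time, again by recursion.
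For products of a Gaussian and a Clifford operation they use $\cO(n^7/\epsilon^2)$ queries.

We use the following standard description of Gaussian operations~\cite{jm,cs}.
Let $\gamma_1,\ldots,\gamma_{2n}$ be the Jordan--Wigner Majorana operators, which are pairwise anti-commuting Hermitian Pauli strings.
Their ordered products $\gamma_S$, for $S\subseteq[2n]$, run through all Pauli strings up to phase.
A unitary $M$ is an \emph{extended Gaussian operation}, written $M\in\cM_2$, if
\begin{equation}
M\gamma_\mu M^\dag=\sum_{\nu}Q(M)_{\nu\mu}\gamma_\nu
\end{equation}
for a real matrix $Q(M)$.
The map $Q$ is a homomorphism onto $O(2n)$, and its kernel consists of the global phases.
The operation $M$ commutes or anti-commutes with the parity $Z^{\otimes n}$ according to the sign of $\det Q(M)$.

The \emph{matchgate group} $\cG_n\subset\cM_2$ consists of the operations $\exp(\sum h_{\mu\nu}\gamma_\mu\gamma_\nu)$ with $h$ real and anti-symmetric.
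It is a copy of $\mathrm{Spin}(2n)$.
Each $M\in\cG_n$ is conjugate in $\cG_n$ to some $\exp(\frac12\sum_j\theta_j\gamma_{2j-1}\gamma_{2j})$.
We call $\theta_1,\ldots,\theta_n\in\mathbb{R}/4\pi\mathbb{Z}$ its \emph{angles}.
The eigenvalues of $Q(M)$ are $e^{\pm i\theta_j}$, and the normalised trace $\tau\coloneqq2^{-n}\Tr$ satisfies
\begin{equation}\label{eq:trace}
\tau(M)=\prod_{j=1}^n\cos(\theta_j/2).
\end{equation}

In this work we find the optimal error for learning $\cG_n$ in closed form, for every number of qubits and queries (Theorem~\ref{thm:gauss}).
We then determine the exponent of $n$ at every level of the hierarchy: it is $3/2$ for $k=2,3$ and $k-2$ for $k\geq4$ (Theorem~\ref{thm:hier}).
At the higher levels we use the recursion only to constant precision.
We prove that anti-commutation leaves few gates consistent with these rough data, and we choose among them by querying $M$ itself.
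As in~\cite{cs}, the theorems count queries.
We do not claim polynomial running time.

Errors are measured in the phase-insensitive distance of~\cite{low,cs},
\begin{equation}
D(U,V)\coloneqq\sqrt{1-|\tau(U^\dag V)|^2}.
\end{equation}
This is the trace distance between the Choi states $\ket{U}$ and $\ket{V}$, where $\ket{U}\coloneqq(U\otimes I)\ket{\psi}$ and $\ket{\psi}$ is maximally entangled.
It obeys the triangle inequality and is invariant under inversion and under left and right multiplication.
Hence, for any unitary $A$,
\begin{equation}\label{eq:conj}
D(UAU^\dag,VAV^\dag)\leq2D(U,V).
\end{equation}
For matrices, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_2$ the Frobenius norm.
If $U,V\in\cM_2$ and $x=\|Q(U)-Q(V)\|$, then
\begin{equation}\label{eq:compare}
x/2\leq D(U,V)\leq\sqrt n\,x/2.
\end{equation}
To see this, take $V=I$.
If $\det Q(U)=1$, then $x=2\max_j|\sin(\theta_j/2)|$, while by~\eqref{eq:trace} $D^2$ lies between the maximum and the sum of the numbers $\sin^2(\theta_j/2)$.
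Otherwise $D=1$ and $x=2$.

A \emph{protocol} may use ancillas and intermediate measurements, and may choose adaptively between $M$ and $M^\dag$ at each query.
It outputs a classical description of a unitary $M'$.
Its \emph{mean-square error} is $\mathbb{E}\,D(M,M')^2$ for the worst $M$ in the promised class.
A mean-square error of $\epsilon^2$ gives $D\leq2\epsilon$ with probability $3/4$.
Median selection among $\cO(\log(2/p))$ runs then gives $D\leq6\epsilon$ with probability $1-p$, so our upper bounds also hold in the high-probability form of~\cite{cs}.

\section{Learning Gaussian Operations}
Let $M\in\cG_n$ be unknown, and suppose that $T$ queries are available.
Our protocol has three steps.
\begin{enumerate}
\item We prepare a probe state supported on one copy of each irreducible representation occurring in $M^{\otimes T}$, entangled with a reference system.
\item We apply the $T$ queries in parallel.
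\item We make a covariant measurement whose outcome is an element $M'\in\cG_n$.
\end{enumerate}

\begin{thm}\label{thm:gauss}
For all $n\geq1$ and $T\geq0$, the least mean-square error with which $M\in\cG_n$ can be learned from $T$ queries to $M$ and $M^\dag$ is $1-F$, where
\begin{equation}\label{eq:F}
F\coloneqq\prod_{j=1}^n\cos^2\frac{(2j-1)\pi}{2(T+2n)}.
\end{equation}
It is attained with parallel queries to $M$ alone.
\end{thm}

The covariant scheme is that of Chiribella, D'Ariano and Sacchi~\cite{cds}.
Its optimality among adaptive strategies is known for group estimation~\cite{cdp,bisio}, and we include a direct proof which covers inverse queries and non-Gaussian outputs.
For $n=1$, the optimal probe is the sine state of phase estimation~\cite{bdm}.

The closest work is~\cite{hly}, which uses Weyl's formula to turn an additive cost on the unitary group into a problem about anti-symmetrised sine states.
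It treats Gaussian operations through the embedding $SO(2n)\subset U(2n)$, and its analysis already implies that $\cO(n^{3/2}/\epsilon)$ queries suffice in the distance $D$.
We use the same anti-symmetrisation idea directly on $\mathrm{Spin}(2n)$.
There the fidelity factorises by~\eqref{eq:trace}, which gives the exact optimum and therefore also a lower bound.

\subsection{Choosing the probe state}
We recall some representation theory~\cite{gw}.
The irreducible representations $\rho_\lambda$ of $\cG_n$ are labelled by the \emph{dominant} vectors $\lambda$.
These satisfy $\lambda_1\geq\cdots\geq\lambda_{n-1}\geq|\lambda_n|$, with entries all in $\mathbb{Z}$ or all in $\mathbb{Z}+\frac12$.
For $n=1$ there is no inequality.
Write $d_\lambda$ for the dimension and $\chi_\lambda$ for the character.

The representation $\sigma(M)=M$ is the sum of the two half-spin representations, and
\begin{equation}\label{eq:pieri}
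\rho_\lambda\otimes\sigma\cong\bigoplus_{\lambda'\sim\lambda}\rho_{\lambda'},
\end{equation}
where $\lambda'\sim\lambda$ means that $\lambda'$ is dominant and $\lambda'-\lambda\in\{\pm\frac12\}^n$.
The labels occurring in $\sigma^{\otimes T}$ therefore belong to
\[
\Lambda_T\coloneqq\{\lambda\text{ dominant}:\lambda_j\in\mathbb{Z}+\tfrac T2,\ |\lambda_j|\leq\tfrac T2\}.
\]
All of these occur, by induction on $T$.
Indeed, given $\lambda\in\Lambda_T$ with $T\geq1$, move each non-zero entry towards zero by $\frac12$ and replace each zero entry by $\frac12$.
The result is a neighbour of $\lambda$ in $\Lambda_{T-1}$.

Put $K\coloneqq T+2n$, and for $1\leq m\leq K-1$ define
\[
f_m(\theta)\coloneqq\sqrt{\frac2K}\sum_{y=1}^{K-1}\sin\Big(\frac{m\pi y}{K}\Big)e^{i(y-K/2)\theta}.
\]
All integrals below use normalised Haar measure.
The $f_m$ form an orthonormal basis of the space $\mathcal{F}$ spanned by these $K-1$ exponentials, and $f_m(-\theta)=(-1)^{m+1}f_m(\theta)$.
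Comparing Fourier coefficients gives
\begin{multline}\label{eq:leak}
\Big(\cos\theta-\cos\frac{m\pi}K\Big)f_m(\theta)\\
=\frac{\sin(m\pi/K)}{\sqrt{2K}}\big(e^{-iK\theta/2}-(-1)^me^{iK\theta/2}\big).
\end{multline}

\begin{lem}\label{lem:class}
The maximum of $\int|\phi(M)\tau(M)|^2\,dM$ over unit vectors $\phi\in\operatorname{span}\{\chi_\lambda:\lambda\in\Lambda_T\}$ is $F$.
There is a maximiser $\phi_*$ such that, under $|\phi_*|^2dM$, the angles have density
\begin{equation}\label{eq:slater}
\frac1{n!}\big|\det[f_{2j-1}(\theta_i)]_{i,j=1}^n\big|^2.
\end{equation}
\end{lem}
\begin{proof}
The Weyl group $W$ acts on the angles by permutations and by even numbers of sign changes.
Let $A_x(\theta)=\sum_{w\in W}\det(w)e^{i\langle wx,\theta\rangle}$ and $\delta=(n-1,\ldots,1,0)$.
Weyl's character and integration formulas state that $\chi_\lambda A_\delta=A_{\lambda+\delta}$, and that the angles have density $|A_\delta|^2/|W|$ under Haar measure.

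As $\lambda$ runs over $\Lambda_T$, the vector $\lambda+\delta$ runs over the strictly dominant vectors with entries in $\{1-K/2,2-K/2,\ldots,K/2-1\}$.
So $\phi\mapsto\phi A_\delta/\sqrt{|W|}$ is an isometry onto the $W$-alternating functions in $\mathcal{F}^{\otimes n}$.

These are the functions which are anti-symmetric and are unchanged when any two angles are negated.
They have an orthonormal basis consisting of the Slater determinants $\det[f_{m_j}(\theta_i)]/\sqrt{n!}$, where $m_1<\cdots<m_n$ all have the same parity.

The right-hand side of~\eqref{eq:leak} is orthogonal to $\mathcal{F}$.
Thus multiplication by $\cos^2(\theta/2)$, compressed to $\mathcal{F}$, has eigenvectors $f_m$ with eigenvalues $\cos^2(m\pi/2K)$.
By~\eqref{eq:trace}, our quadratic form is diagonal in the Slater basis, with entries $\prod_j\cos^2(m_j\pi/2K)$.
The largest entry has $m_j=2j-1$.
\end{proof}

\subsection{Measuring the probe}
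Write $\phi_*=\sum_\lambda a_\lambda\chi_\lambda$.
For each $\lambda\in\Lambda_T$, fix one copy of $\rho_\lambda$ in $\sigma^{\otimes T}$, and let $\ket{\rho_\lambda(M)}$ denote the Choi state on that copy.
The $T$ parallel queries send the probe $\sum_\lambda a_\lambda\ket{\rho_\lambda(I)}$ to $\sum_\lambda a_\lambda\ket{\rho_\lambda(M)}$.

By Schur orthogonality, the vectors $\sum_\lambda d_\lambda\ket{\rho_\lambda(M')}$, integrated over $M'\in\cG_n$, resolve the identity on a subspace containing all these states.
We measure with this resolution.
The amplitude of the outcome $M'$ is $\phi_*(M'^\dag M)$.

For every $M$, the error $M'^\dag M$ therefore has density $|\phi_*|^2$.
Lemma~\ref{lem:class} gives $\mathbb{E}\,D(M,M')^2=1-F$.

\subsection{Ruling out better protocols}
Take any protocol, pad it to exactly $T$ queries, and defer its measurements.
Refine the final measurement to rank one, with outcomes $x$ and corresponding outputs $V_x$.
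The amplitude $\phi_x(M)$ of outcome $x$ is a homogeneous polynomial of degree $T$ in the entries of $M$ and $M^\dag$.
Since $\sigma$ has a real character, it is self-dual.
So $\phi_x$ lies in the span of the matrix coefficients of the $\rho_\lambda$ with $\lambda\in\Lambda_T$.
In the norm of $L^2(\cG_n)$ we have $\sum_x\|\phi_x\|^2=1$, where the sum is an integral if the outcomes are continuous.

Consider any $\phi=\sum_\lambda\phi_\lambda$ in that span, and any unitary $V$.
Write $\phi_\lambda(M)=\Tr(B_\lambda\rho_\lambda(M))$, so that $\|\phi_\lambda\|^2=\|B_\lambda\|_2^2/d_\lambda$.
For $\lambda'\sim\lambda$, let $\iota$ be the isometric embedding of $\rho_{\lambda'}$ in~\eqref{eq:pieri}.
The $\lambda'$-component of $\phi_\lambda(M)\Tr(V^\dag M)$ has coefficient matrix $\iota^\dag(B_\lambda\otimes V^\dag)\iota$, and
\begin{align*}
\|\iota^\dag(B_\lambda\otimes V^\dag)\iota\|_2^2
&\leq\Tr\big(\iota\iota^\dag(B_\lambda^\dag B_\lambda\otimes I)\big)\\
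&=\frac{d_{\lambda'}}{d_\lambda}\|B_\lambda\|_2^2.
\end{align*}
The equality is Schur's lemma applied to the partial trace of $\iota\iota^\dag$.
This component thus has norm at most $\|\phi_\lambda\|$.

Set $\tilde\phi=\sum_\lambda\|\phi_\lambda\|\chi_\lambda$, which has the same norm as $\phi$.
The triangle inequality, \eqref{eq:pieri} and Lemma~\ref{lem:class} give
\begin{align*}
\int|\phi(M)\tau(V^\dag M)|^2dM
&\leq4^{-n}\sum_{\lambda'}\Big(\sum_{\lambda\sim\lambda'}\|\phi_\lambda\|\Big)^2\\
&=\|\tilde\phi\,\tau\|^2\leq F\|\phi\|^2.
\end{align*}
Apply this to each pair $(\phi_x,V_x)$ and sum over $x$.
For Haar-random $M$ we obtain $\mathbb{E}\,D(M,M')^2\geq1-F$, which completes the proof of Theorem~\ref{thm:gauss}.

\subsection{Estimating the orthogonal matrix}
For the hierarchy we need a rough estimate of $Q(M)$ at linear cost.
Such an estimate was obtained in the proof of~\cite[Theorem 1.8]{hly}.
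It also follows quickly from~\eqref{eq:slater}.

First we extend the protocol to $M\in\cM_2$.
Measuring the parity of $M\ket{0^n}$ reveals $\det Q(M)$, and if this is $-1$ we learn $M\gamma_1$ instead.
Global phases do not affect the protocol, so the extension costs one query.

\begin{lem}\label{lem:rough}
For $M\in\cM_2$ and $0<p<1$, $\cO(n\log(2/p))$ queries give $M'\in\cM_2$ such that $\|Q(M)-Q(M')\|\leq\frac14$ with probability at least $1-p$.
\end{lem}
\begin{proof}
Let $b=1/576$.
In a single run, the operator-norm error exceeds $\frac1{12}$ only if an angle of $M'^\dag M$ lies in $B=\{\theta:\cos\theta<1-2b\}$.
Take $K$ to be a sufficiently large constant multiple of $n$, so that $\cos(m\pi/K)\geq1-b$ for $m<2n$.
For these $m$, \eqref{eq:leak} gives $\int_B|f_m|^2\leq1/(b^2K)$.
Under~\eqref{eq:slater}, the expected number of angles in $B$ is
\[
\sum_{j=1}^n\int_B|f_{2j-1}|^2\leq\frac{n}{b^2K}\leq\frac14.
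\]
After $\cO(\log(2/p))$ runs, more than half of the estimates are within $\frac1{12}$ of $Q(M)$, except with probability $p$.
In that event some estimate is within $\frac16$ of more than half of the estimates, and any such estimate is within $\frac14$ of $Q(M)$.
\end{proof}

\subsection{Complexity}\label{sec:complexity}
The squares of the arguments in~\eqref{eq:F} sum to
\[
a=\frac{\pi^2n(4n^2-1)}{12(T+2n)^2}.
\]
Since $1-x^2\leq\cos^2x\leq e^{-x^2}$ on $[0,\pi/2]$, we have $1-e^{-a}\leq1-F\leq a$.

Let $0<\epsilon\leq\frac14$, and let $T_*$ be the least $T$ with $1-F\leq\epsilon^2$.
At $T_*$ we must have $a\leq\frac{16}{15}\epsilon^2$, and so $T_*+2n\geq\frac32n^{3/2}/\epsilon$.
It follows that
\begin{equation}\label{eq:Tstar}
\frac{n^{3/2}}\epsilon\leq T_*\leq\Big\lceil\frac{\pi n^{3/2}}{\sqrt3\,\epsilon}\Big\rceil.
\end{equation}
For $T\geq n^{3/2}$ each argument is $\cO(n^{-1/2})$, so $-\ln F=(1+\cO(1/n))a$.
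As $n\to\infty$ we obtain, uniformly in $\epsilon$,
\begin{equation}\label{eq:asymp}
T_*=(1+o(1))\frac{\pi n^{3/2}}{\sqrt{-3\ln(1-\epsilon^2)}}.
\end{equation}

\section{Matchgate Hierarchy}
Following~\cite{cs}, let $\cM_1$ be the set of operators $\sum_\mu a_\mu\gamma_\mu$ with $a$ a real unit vector.
For $k\geq2$, let $\cM_k$ be the set of unitaries $M$ with $M\gamma_\mu M^\dag\in\cM_{k-1}$ for all $\mu\in[2n]$.
This agrees with our earlier use of $\cM_2$.
The levels are nested, and $\cC_{k-1}\subseteq\cM_k$ by~\cite[Lemma 1]{cs}.
Their role in gate teleportation is studied in~\cite{bbs}.

The third level has a simple description on any number of qubits.

\begin{lem}\label{lem:third}
$\cM_3=\{GC:G\in\cM_2,\ C\in\cC_2\}$.
\end{lem}
\begin{proof}
Pauli strings lie in the group $\cM_2$, so $GC\gamma_\mu C^\dag G^\dag\in\cM_2$ for all such $G$ and $C$.

Conversely, let $M\in\cM_3$ and $g_\mu=M\gamma_\mu M^\dag$.
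The $g_\mu$ square to the identity and anti-commute, so the $Q(g_\mu)$ are commuting orthogonal involutions.
Choose $G\in\cM_2$ such that all the matrices $Q(G^\dag g_\mu G)$ are diagonal.
The $4^n$ matrices $Q(\gamma_S)$ are distinct and diagonal, so they exhaust the diagonal sign matrices.
Each $G^\dag g_\mu G$ is therefore a Pauli string up to sign, and $G^\dag M$ is a Clifford operation.
\end{proof}

The Clifford factor can be removed exactly.
We use the Pauli sparsity of the conjugated Majorana operators, the property on which the framework of~\cite{gl} is based.

\begin{lem}\label{lem:clifford}
For $M\in\cM_3$ and $0<p<1$, $\cO(n\log(2n/p))$ queries give $C'\in\cC_2$ such that $MC'^\dag\in\cM_2$ with probability at least $1-p$.
\end{lem}
\begin{proof}
Write $M=GC$ and $\xi_\nu=C^\dag\gamma_\nu C$.
Then
\[
M^\dag\gamma_\mu M=\sum_\nu Q(G)_{\mu\nu}\xi_\nu.
\]
Measuring the Choi state of this operator in the Bell basis returns the Pauli string $\xi_\nu$, without its sign, with probability $Q(G)_{\mu\nu}^2$.
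If $\mu$ is uniformly random, then so is $\nu$.
After $\lceil2n\ln(2n/p)\rceil$ trials we have seen all $2n$ strings, except with probability $p$.

List them in any order as $\xi'_1,\ldots,\xi'_{2n}$, and solve $C'^\dag\gamma_\nu C'=\xi'_\nu$ for $C'$.
The solution is unique up to phase, and equals $PC$ for some $P\in\cM_2$ with $Q(P)$ a signed permutation.
Thus $C'$ is a Clifford operation, and $MC'^\dag=GP^\dag\in\cM_2$.
\end{proof}

Any Gaussian learning algorithm therefore extends to $\cM_3$.
For example, combining Lemma~\ref{lem:clifford} with~\cite{hly} learns $\cM_3$ in diamond distance with $\cO(n^2/\epsilon)$ queries.

\section{Learning Matchgate Hierarchy Operations}
For words $w$ over the alphabet $[2n]$, define the \emph{descendants} of a unitary $M$ by
\[
M_\emptyset\coloneqq M,\qquad M_{w\mu}\coloneqq M_w\gamma_\mu M_w^\dag.
\]
One use of $M_w$ or its inverse costs $2^{|w|}$ queries.
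If $M\in\cM_k$, then the $(2n)^{k-3}$ descendants with $|w|=k-3$ lie in $\cM_3$.

A \emph{cell} is a set of the form
\[
\cK=\{EV:E\in\cM_2,\ \|Q(E)-I\|\leq\tfrac14\},
\]
where $V$ is a unitary.
Given $U\in\cM_3$, we can find $C'$ by Lemma~\ref{lem:clifford} and then estimate $UC'^\dag$ by some $G'$ using Lemma~\ref{lem:rough}.
Taking $V=G'C'$, we obtain a cell containing $U$, with failure probability $p$, from $\cO(n\log(2n/p))$ uses of $U$ and $U^\dag$.

We will need three lemmas, of which the first is the main one.
A cell has about $2n^2$ real parameters, so $2n$ sibling descendants appear to leave order $n^3$ parameters undetermined.
Their anti-commutation reduces this to about $n^2$ in total.
Write $\ell\coloneqq\log_2(4n)$.

\begin{lem}\label{lem:siblings}
Let $\cK_1,\ldots,\cK_{2n}$ be cells.
Let $Y$ be a set of tuples $g=(g_1,\ldots,g_{2n})$ of pairwise anti-commuting Hermitian unitaries with $g_\mu\in\cK_\mu$.
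Suppose that $Y$ has diameter at most $r$ in the distance $\max_\mu D(g_\mu,g'_\mu)$.
Then, for $0<\eta\leq r$, $Y$ can be partitioned into at most
\[
\exp\Big(\cO\big(n^2\ell\,(\ell^2+\ln(r/\eta))\big)\Big)
\]
sets of diameter at most $\eta$.
\end{lem}
The proof is in Appendix~\ref{app:cover}.
The second lemma is a variant of~\cite[Lemmas 17 and 18]{low} which needs no phase information.

\begin{lem}\label{lem:parent}
If $D(U\gamma_\mu U^\dag,V\gamma_\mu V^\dag)\leq\eta$ for all $\mu\in[2n]$, then $D(V,U\gamma_S)\leq\sqrt n\,\eta$ for some $S\subseteq[2n]$.
\end{lem}
\begin{proof}
We may assume $n\eta^2<1$.
Expand $U^\dag V=\sum_Sc_S\gamma_S$, and draw $S$ with probability $|c_S|^2$.
Define signs by $\gamma_\mu\gamma_S\gamma_\mu=s_\mu(S)\gamma_S$.
Then
\[
|\mathbb{E}\,s_\mu(S)|=|\tau(U\gamma_\mu U^\dag V\gamma_\mu V^\dag)|\geq1-\eta^2.
\]
So $s_\mu(S)$ differs from its more likely value with probability at most $\eta^2/2$.
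The $2n$ signs determine $S$, and a union bound gives one set $S$ with $|c_S|^2\geq1-n\eta^2$.
Finally, $D(V,U\gamma_S)^2=1-|c_S|^2$.
\end{proof}

The third lemma turns a covering bound into a protocol.

\begin{lem}\label{lem:select}
Let $\cS$ be a known non-empty set of $n$-qubit unitaries, and let $\beta\geq1$.
Suppose that, for every $r>0$, each subset of $\cS$ of diameter at most $2r$ can be partitioned into at most $e^\beta$ sets of diameter at most $r/200$.
Then, for $0<\epsilon<1$, any $M\in\cS$ can be learned with mean-square error $\epsilon^2$ from $\cO(\beta/\epsilon)$ queries to $M$ and $M^\dag$.
\end{lem}
This combines known techniques: selection from a covering net as in~\cite{zhao}, amplitude amplification~\cite{bhmt}, and the error-halving schedule of~\cite{hkot}.
We prove it in Appendix~\ref{app:select}.

\begin{thm}\label{thm:hier}
For $0<\epsilon\leq\frac14$, let $q_k(n,\epsilon)$ be the least number of queries to $M$ and $M^\dag$ with which $M\in\cM_k$ can be learned with mean-square error at most $\epsilon^2$.
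\begin{enumerate}
\item For $k=2$ and $k=3$, $q_k(n,\epsilon)=\Theta(n^{3/2}/\epsilon)$.
As $n\to\infty$, uniformly in $\epsilon$,
\[
q_k(n,\epsilon)=(1+o(1))\frac{\pi n^{3/2}}{\sqrt{-3\ln(1-\epsilon^2)}}.
\]
\item For $k\geq4$,
\begin{align*}
q_k(n,\epsilon)&\leq c\,k\,4^k\,\frac{n^{k-2}\log^3(4n)}{\epsilon},\\
q_k(n,\epsilon)&\geq c_k\Big(n^{k-2}+\frac{n^{3/2}}\epsilon\Big),
\end{align*}
where $c$ is an absolute constant and $c_k>0$ depends only on $k$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Levels two and three.}
Since $\cG_n\subseteq\cM_k$, we have $q_k\geq T_*$ for every $k\geq2$.
We have also seen that $q_2\leq T_*+1$.
Lemma~\ref{lem:clifford} with $p=\epsilon^2/(2n)$ gives
\[
q_3(n,\epsilon)\leq q_2\big(n,\sqrt{\epsilon^2-p}\big)+\cO(n\log(2n/\epsilon)).
\]
Part 1 now follows from~\eqref{eq:Tstar} and~\eqref{eq:asymp}.

\emph{Upper bound for $k\geq4$.}
For every word $w$ of length $k-3$, find a cell $\cK_w$ containing $M_w$, with failure probability $\epsilon^2/(2(2n)^{k-3})$.
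The total number of queries used is
\begin{equation}\label{eq:coarse}
\cO\big(4^kn^{k-2}(k\ell+\log(1/\epsilon))\big).
\end{equation}
Except with probability $\epsilon^2/2$, the gate $M$ then belongs to the known set
\[
\cS\coloneqq\{V\in\cM_k:V_w\in\cK_w\text{ for all }|w|=k-3\}.
\]
If a subroutine returns no answer, or if $\cS$ is empty, we output the identity.

We now check the hypothesis of Lemma~\ref{lem:select}, for any choice of cells.
Let $\mathcal{B}\subseteq\cS$ have diameter at most $2r$, and put
\[
\eta=\frac{r}{200(2\sqrt n)^{k-3}}.
\]
For each word $u$ of length $k-4$, consider the tuples $(V_{u\mu})_{\mu\in[2n]}$ with $V\in\mathcal{B}$.
They satisfy the hypotheses of Lemma~\ref{lem:siblings}, with diameter at most $2^{k-2}r$ by~\eqref{eq:conj}.
Since $\ln(2^{k-2}r/\eta)=\cO(k\ell)$, they split into $\exp(\cO(kn^2\ell^3))$ sets of diameter at most $\eta$.
Take the common refinement of the resulting $(2n)^{k-4}$ partitions of $\mathcal{B}$.
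On each part, every descendant of depth $k-3$ ranges over a set of diameter at most $\eta$.

Next we pass from descendants to their parents.
Suppose that, on some part, the descendants of depth $j+1$ have ranges of diameter at most $\eta'$.
Fix $U$ in this part.
By Lemma~\ref{lem:parent}, for each $V$ in the part and each word $u$ of length $j$ there is a set $S$ with $D(V_u,U_u\gamma_S)\leq\sqrt n\,\eta'$.
Sorting the gates $V$ by these sets gives at most $4^{n(2n)^j}$ smaller parts.
On each of them, the descendants of depth $j$ have ranges of diameter at most $2\sqrt n\,\eta'$.

Doing this for $j=k-4,\ldots,0$ partitions $\mathcal{B}$ into sets of diameter at most $r/200$.
The logarithm of their number is at most
\begin{align*}
\beta&=(2n)^{k-4}\big(\cO(kn^2\ell^3)+2n\ln4\big)\\
&=\cO(k2^kn^{k-2}\ell^3).
\end{align*}
Apply Lemma~\ref{lem:select} with target mean-square error $\epsilon^2/2$.
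Since $D\leq1$, the event $M\notin\cS$ adds at most $\epsilon^2/2$.
The total cost is~\eqref{eq:coarse} plus $\cO(\beta/\epsilon)$, as claimed.

\emph{Lower bound for $k\geq4$.}
We use the dimension-counting method of~\cite{fggs}.
Take $t=2^{k-2}$ disjoint blocks of $b=\lfloor n/t\rfloor$ qubits.
For each homogeneous multilinear polynomial $f$ of degree $k-1$ in $b$ variables over $\mathbb{F}_2$, including zero, let
\[
U_f\ket{x}=(-1)^{f(x^{(1)})+\cdots+f(x^{(t)})}\ket{x},
\]
where $x^{(i)}$ is the $i$th block of $x$.
Diagonal sign gates of degree $k-1$ belong to $\cC_{k-1}$~\cite{cgk}, so $U_f\in\cM_k$.
There are $N=2^{\binom b{k-1}}$ such gates.

A non-constant polynomial of degree at most $k-1$ takes each of its two values on at least a fraction $2^{1-k}$ of its inputs.
For $f\neq f'$ this gives
\[
|\tau(U_fU_{f'})|\leq(1-2^{2-k})^t\leq e^{-1},
\]
and hence $D(U_f,U_{f'})>0.9$.
By Markov's inequality, a protocol with $\epsilon\leq\frac14$ has error below $0.45$, and so identifies $f$, with probability at least $\frac12$.

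Since $U_f=U_f^\dag$, the final state after $T$ queries is a linear function of the $T$th tensor power of the diagonal of $U_f$.
These states lie in a space of dimension at most $2^{nT}$.
No measurement identifies a uniformly random one with probability above $2^{nT}/N$.
Therefore
\[
q_k(n,\epsilon)\geq\frac1n\bigg(\binom{\lfloor n/2^{k-2}\rfloor}{k-1}-1\bigg).
\]
Together with $q_k\geq T_*\geq n^{3/2}/\epsilon$, which also covers the finitely many small $n$ for each $k$, this proves the lower bound.
\end{proof}

For $k\geq4$ the two bounds agree up to a factor $\cO(\log^3n)$ when $k$ and $\epsilon$ are fixed, and up to a constant when $k$ and $n$ are fixed.
We have not determined the joint dependence on $n$ and $\epsilon$ at these levels.

\appendices

\section{Covering Bounds for Anti-Commuting Tuples}\label{app:cover}
We prove Lemma~\ref{lem:siblings}.
The argument is a metric version of the stabiliser chain from group theory.
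If many coordinates could vary in turn while the earlier ones stayed almost fixed, we could build more well-separated Gaussian operations than $O(2n)$ has room for.

For $J\subseteq[2n]$, let $D_J(g,g')=\max_{\mu\in J}D(g_\mu,g'_\mu)$, with $D_\emptyset=0$.
Call a set \emph{$x$-separated} if its distinct members are at distance greater than $x$.
For $g\in Y$ and $\zeta>0$, define
\begin{align*}
Y_\nu(g,J,\zeta)&\coloneqq\{g'_\nu:g'\in Y,\ D_J(g,g')\leq\zeta\},\\
h(\zeta)&\coloneqq4n^2\ln(1+4n^{3/2}r/\zeta).
\end{align*}

\begin{claim}
For every $g\in Y$, $\zeta>0$ and integer $1\leq s\leq2n$, there is a set $J$ with $|J|<s$ and the following property.
For every $\nu\in[2n]$, each $10n^{3/2}\zeta$-separated subset of $Y_\nu(g,J,\zeta)$ has at most $e^{h(\zeta)/s}$ members.
\end{claim}

\begin{proof}
Suppose not.
We can then successively choose indices $\nu_1,\ldots,\nu_s$ and finite $10n^{3/2}\zeta$-separated sets
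\[
\mathcal{P}_i\subseteq Y_{\nu_i}(g,\{\nu_1,\ldots,\nu_{i-1}\},\zeta)
\]
with $|\mathcal{P}_i|>e^{h(\zeta)/s}$.
Let $\mathcal{E}_i=\mathcal{P}_i\,g_{\nu_i}$.

Consider $E=g'_{\nu_i}g_{\nu_i}\in\mathcal{E}_i$, where $g'\in Y$ is within $\zeta$ of $g$ in the coordinates $\nu_1,\ldots,\nu_{i-1}$.
The two factors are Hermitian and lie in the same cell.
Therefore
\begin{equation}\label{eq:E}
E\in\cM_2,\quad\|Q(E)-I\|\leq\tfrac12,\quad D(E,I)\leq r.
\end{equation}

First, $E$ almost fixes the earlier coordinates.
Let $\mu=\nu_j$ with $j<i$.
The coordinates of a tuple commute up to sign, so
\[
Eg_\mu E^\dag=\pm g'_{\nu_i}g_\mu g'_{\nu_i},\qquad g'_{\nu_i}g'_\mu g'_{\nu_i}=\pm g'_\mu.
\]
Since $D(g_\mu,g'_\mu)\leq\zeta$, the triangle inequality gives
\begin{equation}\label{eq:fix}
D(Eg_\mu E^\dag,g_\mu)\leq2\zeta.
\end{equation}

Second, distinct $E,E'\in\mathcal{E}_i$ move $g_{\nu_i}$ to well-separated positions.
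Put $X=Q(E)-Q(E')$.
Then
\begin{multline*}
Q(E)^2-Q(E')^2\\=2X+(Q(E)-I)X+X(Q(E')-I),
\end{multline*}
which has norm at least $\|X\|$ by~\eqref{eq:E}.
We also have $Eg_{\nu_i}E^\dag=E^2g_{\nu_i}$, and likewise for $E'$.
Using~\eqref{eq:compare} twice,
\begin{align}
D(Eg_{\nu_i}E^\dag,E'g_{\nu_i}E'^\dag)&=D(E^2,E'^2)\geq\tfrac12\|X\|\nonumber\\
&\geq\frac{D(E,E')}{\sqrt n}>10n\zeta.\label{eq:move}
\end{align}

Now form all the products $P=E_1\cdots E_s$ with $E_i\in\mathcal{E}_i$.
There are more than $e^{h(\zeta)}$ choices of factors.
Suppose two choices, with products $P$ and $P'$, first differ at position $i$.
Let $R=E_{i+1}\cdots E_s$ and $R'=E'_{i+1}\cdots E'_s$.
By~\eqref{eq:fix}, conjugation by $R$ or by $R'$ moves $g_{\nu_i}$ by at most $2s\zeta\leq4n\zeta$.
Cancelling the common prefix and applying~\eqref{eq:conj} and~\eqref{eq:move}, we find
\begin{align*}
2D(P,P')&=2D(E_iR,E'_iR')\\
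&>10n\zeta-8n\zeta\geq2\zeta.
\end{align*}
Moreover, $D(P,I)\leq2nr$ by~\eqref{eq:E}.

By~\eqref{eq:compare}, the matrices $Q(P)$ are $(2\zeta/\sqrt n)$-separated in operator norm and lie within $4nr$ of $I$.
They belong to a real vector space of dimension $4n^2$.
Comparing volumes of balls, there are at most $(1+4n^{3/2}r/\zeta)^{4n^2}=e^{h(\zeta)}$ of them, a contradiction.
\end{proof}

We apply the Claim in rounds of doubling size, so that precision is lost only $\cO(\ell)$ times.
Let $L\leq\ell$ be the integer with $2^{L-1}\leq2n<2^L$, and set
\[
\zeta_i=(20n^{3/2})^{i-L}\eta,\qquad0\leq i\leq L.
\]
For $g\in Y$ and $i<L$, let $J_i(g)$ be a set given by the Claim with $\zeta=\zeta_i$ and $s=2^i$.
Put $J_L(g)=[2n]$.
Then $J_0(g)=\emptyset$, and $|J_i(g)|<2^i$ for all $i\leq L$.

Partition $Y$ according to the sequence $(J_0,\ldots,J_L)$.
This gives at most $4^{nL}$ classes.
Fix one class, and let $h=h(\zeta_0)$, which is at least every $h(\zeta_i)$.

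Let $Z$ be a non-empty subset of this class with $D_{J_i}$-diameter at most $\zeta_i$, where $i<L$, and pick $g\in Z$.
For every $\nu$, the $\nu$th coordinates of the members of $Z$ lie in $Y_\nu(g,J_i,\zeta_i)$.
A maximal $10n^{3/2}\zeta_i$-separated subset of this set has at most $e^{h/2^i}$ members.
The balls of that radius around them cover the set and have diameter at most $\zeta_{i+1}$.
Using these covers for the fewer than $2^{i+1}$ indices $\nu\in J_{i+1}$, we split $Z$ into at most $e^{2h}$ sets of $D_{J_{i+1}}$-diameter at most $\zeta_{i+1}$.

The whole class has $D_{J_0}$-diameter zero, so we may start from it and repeat this step $L$ times.
Altogether $Y$ is split into at most $4^{nL}e^{2Lh}$ sets of diameter at most $\zeta_L=\eta$.
Since $h=\cO(n^2(\ell^2+\ln(r/\eta)))$, Lemma~\ref{lem:siblings} follows.

\section{Error Bounds for Selecting an Estimate}\label{app:select}
We prove Lemma~\ref{lem:select}, writing $D$ also for the trace distance between pure states.
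We use the following consequence of~\cite{hkp}.
Given $N$ known pure states on any number of qubits, $\cO(\xi^{-2}\log(2N/p))$ copies of an unknown state suffice to estimate its fidelities with all of them to additive error $\xi$, except with probability $p$.

We first describe one stage.
Let $r=2^{-j}$ for an integer $j\geq0$, let $V\in\cS$ be the current estimate, and put
\[
\mathcal{B}=\{U\in\cS:D(U,V)\leq r\}.
\]
For $j=0$, set $t=1$.
For $j\geq1$, let $t$ be the largest odd integer not exceeding $1/(2r)$, so that $t\geq1/(4r)$.
With $R_U=2\ket{U}\!\bra{U}-I$, define
\[
\ket{\Phi_U}\coloneqq(R_UR_V)^{(t-1)/2}\ket{U}.
\]
One copy of $\ket{\Phi_M}$ costs $t\leq2^j$ queries.
We claim that, for $U,U'\in\mathcal{B}$,
\begin{equation}\label{eq:expand}
\frac{D(U,U')}{16r}\leq D(\Phi_U,\Phi_{U'})\leq\frac{2D(U,U')}r.
\end{equation}

This is immediate for $j=0$.
For $j\geq1$, choose the phase of $U$ so that $\ket{U}=\cos\alpha\ket{V}+\sin\alpha\ket{u}$, where $u$ is a unit vector orthogonal to $\ket{V}$ and $0\leq\alpha\leq\pi r/2$.
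Then $\ket{\Phi_U}=\cos(t\alpha)\ket{V}+\sin(t\alpha)\ket{u}$, with $t\alpha\leq\pi/4$.

For $z,z'$ orthogonal to $\ket{V}$, the states proportional to $\ket{V}+z$ and $\ket{V}+z'$ have squared distance
\[
\frac{\|z-z'\|^2+\big(\|z\|^2\|z'\|^2-|\langle z,z'\rangle|^2\big)}{(1+\|z\|^2)(1+\|z'\|^2)}.
\]
The bracket in the numerator lies between $0$ and $\|z\|^2\|z-z'\|^2$.
If $\|z\|,\|z'\|\leq1$, the distance therefore lies between $\frac12\|z-z'\|$ and $\|z-z'\|$.

In these coordinates, amplification replaces $z=(\tan\alpha)u$ by $(\tan t\alpha)u$.
For $a,a'\geq0$ we have
\[
\|au-a'u'\|^2=(a-a')^2+aa'\|u-u'\|^2.
\]
The derivative of $\tan$ lies in $[1,2]$ on $[0,\pi/4]$.
So amplification multiplies each of $a$, $a'$ and $|a-a'|$, and hence also $\|z-z'\|$, by a factor in $[t/2,2t]$.
It multiplies distances by a factor in $[t/4,4t]$, which proves~\eqref{eq:expand}.

By hypothesis, there is a set $\mathcal{N}\subseteq\mathcal{B}$ of at most $e^\beta$ gates such that every member of $\mathcal{B}$ is within $r/200$ of one of them.
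Estimate the fidelities of $\Phi_M$ with the states $\Phi_U$, for $U\in\mathcal{N}$, to additive error $10^{-4}$.
The stage returns the gate $V'\in\mathcal{N}$ with the largest estimate.

Suppose that $M\in\mathcal{B}$ and that the estimates are accurate.
By~\eqref{eq:expand}, one of the fidelities is at least $1-10^{-4}$, so that of $\Phi_{V'}$ is at least $1-3\cdot10^{-4}$.
Applying~\eqref{eq:expand} again,
\[
D(M,V')\leq16r\sqrt{3\cdot10^{-4}}<r/2.
\]

Start from any member of $\cS$, and run the stages $j=0,\ldots,m-1$, where $m=\lceil\log_2(4/\epsilon)\rceil$.
Allow failure probability $8^{j-m}$ at stage $j$.
If no stage fails, the final error is at most $2^{-m}$.
Stage $i$ always moves the estimate by at most $2^{-i}$, so if stage $j$ is the first to fail, the final error is at most $3\cdot2^{-j}$.
Therefore
\begin{align*}
\mathbb{E}\,D(M,M')^2&\leq4^{-m}+9\sum_{j<m}8^{j-m}4^{-j}\\
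&\leq10\cdot4^{-m}\leq\epsilon^2.
\end{align*}
The number of queries is
\[
\sum_{j<m}2^j\,\cO(\beta+m-j)=\cO(\beta2^m)=\cO(\beta/\epsilon).
\]

\end{document}
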